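# On the cost of the hard case for cubic regularization in Krylov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of iterations that adaptive cubic regularization needs to find a local minimizer when every step lies in the Krylov space generated by the gradient $g$. The objective is assumed to have bounded derivatives of orders two to four and uniformly nondegenerate critical points. The inner iteration stops at a residual of order $\|g\|^{1+\nu}$, $0<\nu<1$, and arithmetic is exact. Only the starting point and a factor between 1 and 2 in each regularization weight are random. With high probability, $O(\Delta^2\log n)$ iterations reach the region of superlinear convergence to a local minimizer, where $\Delta$ is the initial objective gap and $n$ the dimension. Examples with $n$ of order $\Delta$ need $\Omega(\Delta^2)$ iterations, whereas $O(\Delta)$ suffice with exact subproblem solutions.

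**Keywords** cubic regularization · Krylov subspaces · hard case · saddle points · worst-case complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

Given a smooth, possibly nonconvex, function $f$ on $\mathbb R^n$, $n\ge2$, cubic regularization methods [4, 14] obtain a step from $x$ by approximately solving

$$\underset{s\in\mathbb R^n}{\text{minimize}}\ \ Q(s):=g^Ts+\tfrac12s^THs+\tfrac13\sigma\|s\|^3, \tag{1.1}$$

where $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\sigma>0$. For large $n$ one usually minimizes $Q$ over the Krylov spaces $\mathcal K_k(H,g)=\operatorname{span}\{g,Hg,\dots,H^{k-1}g\}$. Cartis, Gould and Lange [3] proved that the resulting minimizers $s_k$ grow in norm, so that the multipliers $\mu_k=\sigma\|s_k\|$ increase. They also noted that the multipliers can stop short of the optimal one in the "hard case", in which $g$ is orthogonal to the leftmost eigenspace of $H$. They suggested that this defect, although of probability zero, may be inherent in Krylov methods. Our purpose is to determine what it costs the outer iteration.

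That the hard case has probability zero does not settle the question. A truncated Krylov process also misses negative curvature when the relevant components of $g$ are merely small. The iterates then approach a saddle point superlinearly, and in doing so they can shrink the very components needed to leave the next saddle point.

We study the following method. Fix $\eta,\theta,\nu\in(0,1)$, $\sigma_{\min}>0$, and a Borel function $\tau$ with

$$\theta\min(1,t)^{1+\nu}\le\tau(t)\le t^{1+\nu}\qquad(t>0). \tag{1.2}$$

An example is the rule $\tau(t)=\theta\min(1,\sqrt t)\,t$ of [4]. Draw $x_0$ uniformly from a ball $\mathcal B$ of radius $R\le1$, and put $\bar\sigma_0=\sigma_{\min}$. Writing $g_j$ and $H_j$ for the derivatives at $x_j$, iteration $j\ge0$ is as follows.

1. Set $\sigma_j=\omega_j\bar\sigma_j$, where $\omega_j$ is drawn independently and uniformly from $[1,2]$.
2. Take as the step $s$ the first of the Krylov minimizers $s_1,s_2,\dots$ with $\|\nabla Q(s)\|\le\tau(\|g_j\|)$.
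3. If $f(x_j+s)\le f(x_j)+\eta Q(s)$, accept the step: $x_{j+1}=x_j+s$ and $\bar\sigma_{j+1}=\max(\sigma_{\min},\bar\sigma_j/2)$. Otherwise $x_{j+1}=x_j$ and $\bar\sigma_{j+1}=2\bar\sigma_j$.

If $g_j=0$, the iterates remain at $x_j$. Apart from the scalars $\omega_j$, this is a standard form of the algorithm. It has no separate eigenvalue computation and uses no random vector after $x_0$.

We make two assumptions.

**A1.** $f\in C^4$, $\|\nabla^if(x)\|\le L$ for $i=2,3,4$ and all $x$, and $f\le\inf f+\Delta$ on $\mathcal B$, where $2\le\Delta<\infty$.

**A2.** If $f(x)\le\inf f+\Delta$ and $\|\nabla f(x)\|\le\gamma$, then $\nabla^2f(x)$ has no eigenvalue in $(-\alpha,\alpha)$.

Here $\alpha,\gamma>0$, and we may take $\alpha\le1\le L$. Assumption A2 is the strong Morse property of [12]. We call a critical point a saddle point if its Hessian has a negative eigenvalue.

With exact solutions of (1.1), $O(\Delta)$ iterations reach the vicinity of a local minimizer, because steps from near a saddle point are long [14]. Matrix-free methods with comparable guarantees add a randomized eigenvalue routine [1, 16], or randomly perturb or enlarge the Krylov space [2]. The closest result is that of Dragomir, Jiang, Sun and Boumal [6]. They start the inner iteration of a trust-region method from a fresh random vector, and under assumptions similar to ours obtain an iteration bound that is nearly linear in $\Delta$. When only $x_0$ is random, gradient descent avoids saddle points almost surely [11, 13], but may need exponentially many iterations to pass a chain of them [7]. We know of no earlier bound on the time that the method above needs to reach a local minimizer.

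In the next section we prove, under (1.2), A1 and A2, that this time is $O(\Delta^2\log n)$ with high probability (Theorem 1), and that it can be $\Omega(\Delta^2)$ (Theorem 2). Section 3 discusses consequences and limitations.

## 2 The main results

We begin with six lemmas. The first three show that the points that are drawn very close to a saddle point form a thin set. The last three show that the preceding iterations are unlikely to lead into that set.

Throughout, $c$ and $C$ are positive constants that depend only on $L,\alpha,\gamma,\eta,\theta,\nu$ and $\sigma_{\min}$, and $A$ is a quantity of the form $n^C$. All three may change from one occurrence to the next, and $O(\cdot)$ hides a constant $C$. The *size* of a polynomial is the sum of the moduli of its coefficients.

We first recall some standard facts. Let $g\ne0$, and let $m$ be the largest dimension of the spaces $\mathcal K_k(H,g)$. For $k\le m$, the Lanczos basis $V_k=(v_1,\dots,v_k)$ satisfies

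$$HV_k=V_kT_k+\beta_kv_{k+1}e_k^T,$$

where $T_k$ is tridiagonal, $0<\beta_k\le L$ for $k<m$, and $\beta_m=0$. By [3, Lem. 4 and Thm. 1], $s_k$ is unique, $T_k+\mu_kI\succ0$, and $\|s_1\|\le\dots\le\|s_m\|$.

Whenever $T_k+\mu I\succ0$, let $s_k(\mu)=-V_k(T_k+\mu I)^{-1}V_k^Tg$ and $r_k(\mu)=g+(H+\mu I)s_k(\mu)$, and put $r_0(\mu)=g$. Then $s_k(\mu)=s_k$ exactly when $\mu=\sigma\|s_k(\mu)\|$, and $\nabla Q(s_k)=r_k(\mu_k)$ [4]. The Lanczos relation and Cramer's rule give (cf. [8])

$$r_k(\mu)=\beta_k\,(v_k^Ts_k(\mu))\,v_{k+1},\qquad |v_k^Ts_k(\mu)|=\frac{\|g\|\beta_1\cdots\beta_{k-1}}{\det(T_k+\mu I)}. \tag{2.1}$$

Moreover, $r_k(\mu)=\rho_k(H)g$ and $s_k(\mu)=-p(H)g$, where

$$\rho_k(\lambda)=\frac{\det(T_k-\lambda I)}{\det(T_k+\mu I)},\qquad p(\lambda)=\frac{1-\rho_k(\lambda)}{\lambda+\mu}. \tag{2.2}$$

By Taylor's theorem a step is accepted if $\sigma_j\ge L/2$. Thus all weights lie in $[\sigma_{\min},\sigma_{\max}]$, where $\sigma_{\max}=2\max(\sigma_{\min},L)$, and at most $C$ consecutive steps are rejected. Since

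$$Q(s_k)=-\tfrac12s_k^T(H+\mu_kI)s_k-\tfrac16\sigma\|s_k\|^3,$$

an accepted step $s$ reduces $f$ by at least $\eta\sigma\|s\|^3/6$. All iterates satisfy $\|g\|^2\le2L\Delta$. The inequalities $(\mu_k-L)\|s_k\|\le\|g\|\le(\mu_k+L)\|s_k\|$ therefore give

$$c\min(1,\|g\|)\le\|s_k\|\le L/\sigma+\sqrt{\|g\|/\sigma}\le C\sqrt\Delta. \tag{2.3}$$

From now on $x$ is a point with $f(x)\le\inf f+\Delta$ and $g\neq0$, and $k$ is the index selected in Step 2. We abbreviate $s=s_k$, $\mu=\mu_k$, $r=r_k(\mu)$ and $\tau=\tau(\|g\|)$.

Fix a sufficiently small constant $\gamma_1\le\min(\gamma,\frac12)$. We call a step *short* if $\|g\|\le\gamma_1$ and $\mu\le\alpha/2$, and *long* otherwise. By (2.3), long steps have $\|s\|\ge c$. For a short step, the relations $(H+\mu I)s=r-g$ and $\nabla f(x+s)=r-\mu s+O(\|s\|^2)$ yield

$$\|s\|\le4\|g\|/\alpha,\qquad\mu\le C\|g\|,\qquad\|\nabla f(x+s)\|\le\|g\|^{1+\nu/2}. \tag{2.4}$$

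In particular, a short step does not change the inertia of the Hessian.

When $\|g\|\le\gamma$, let $P$ be the spectral projector of $H$ for its negative eigenvalues. For two such points, A2 and the Davis–Kahan theorem [5] give

$$\|P-P'\|\le C\|x-x'\|. \tag{2.5}$$

For a short step and $\lambda\le-\alpha$, (2.2) shows that $\rho_k(\lambda)>1$ and $p(\lambda)>0$. Hence

$$\|P(I-Hp(H))d\|\ge\|Pd\|\quad\text{for all }d. \tag{2.6}$$

A related repulsion property of conjugate gradients appears in [6, Prop. 4.4]. Since $g+Hs=(I-Hp(H))g$, it follows from (2.4)–(2.6) that an accepted short step leads to a point $x_+$ with

$$\|P_+g_+\|\ge\|Pg\|-C\|g\|^2. \tag{2.7}$$

Our first lemma shows that a short step encounters only uniformly positive curvature.

**Lemma 1** *Suppose that the step is short and $\|g\|\le c/n$. Then $T_k\succeq cI$, and $p$ has size at most $C^n$. For $0\le i<k$, we have $v_{i+1}=q_i(H)g$, where $q_i$ has degree $i$ and size at most $C^n/\tau$.*

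*Proof.* Put $c_1=\alpha^2/(16L)$. By (2.4) we may assume that $(1+\mu/c_1)^n\le2$, and in particular that $\mu\le c_1$.

For $i\le k$, let $t$ be the least eigenvalue of $T_i$, with unit eigenvector $z$. Then $t>-\mu\ge-\alpha/2$. We claim that $t\ge c_1$, and may suppose that $t\le\alpha/2$. By A2,

$$\beta_i|z_i|=\|(H-tI)V_iz\|\ge\alpha/2.$$

If $i<k$, then $H+\mu I$ is positive definite on the span of $V_iz$ and $v_{i+1}$. The determinant of this $2\times2$ compression gives $2L(t+\mu)>\alpha^2/4$, and so $t\ge c_1$.

The indices $1\le i<k$ failed the stopping test, and $\mu_i\ge0$. Therefore (2.1) gives

$$\|r_i(\mu)\|=\|r_i(\mu_i)\|\,\frac{\det(T_i+\mu_iI)}{\det(T_i+\mu I)}\ge\frac\tau2. \tag{2.8}$$

The same lower bound holds for $i=0$, as $\tau\le\|g\|$.

If $i=k$, then (2.1) and (2.8) imply

$$\tau\ge\|r\|=\|r_{k-1}(\mu)\|\,\beta_k\,e_k^T(T_k+\mu I)^{-1}e_k\ge\frac\tau2\,\frac{\beta_kz_k^2}{t+\mu}\ge\frac{\tau\alpha^2}{8L(t+\mu)}.$$

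Again $t\ge c_1$. The size bounds follow from (2.2) and (2.8), with $q_i=\pm\rho_i/\|r_i(\mu)\|$ and $\rho_0=1$. □

Next we compare the steps from two nearby points.

**Lemma 2** *There is $K=C^n\ge1$ with the following property. Suppose that the step from $x$ is short, and that $x'=x+d$ satisfies*

$$\xi:=\|g\|+\frac{\|d\|+\|Pg\|}{\tau}\le\frac1K.$$

*Let $s'$ be the Krylov minimizer at $x'$ for the same $k$ and $\sigma$. Then $d_+=d+s'-s$ satisfies*

$$\|d_+\|\le K\|d\|,\qquad\|Pd_+\|\ge\|Pd\|-K\xi\|d\|.$$

*Proof.* Primes denote quantities at $x'$. Let $W$ have columns $q_i(H')g'$, $0\le i<k$. By Lemma 1, and because $P$ commutes with $H$,

$$\|W-V_k\|\le C^n\|d\|/\tau,\qquad\|PV_k\|\le C^n\|Pg\|/\tau.$$

Thus $\|PW\|\le C^n\xi$. If $K$ is large enough, the singular values of $W$ lie in $[\frac12,2]$ and $W^TH'W\succeq cI$. So the columns of $W$ form a basis of $\mathcal K_k(H',g')$, and $Q'$ is strongly convex on this space with modulus $c$.

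The vector $\tilde s=-p(H')g'$ belongs to the same space. Using $g'-g=Hd+O(\|d\|^2)$ and $\|g'\|\le C\xi$, we find

$$\|\tilde s-s+Hp(H)d\|\le C^n\xi\|d\|. \tag{2.9}$$

Hence $\tilde r=\nabla Q'(\tilde s)$ satisfies $\|\tilde r-r\|\le C^n\|d\|$. Since $V_k^Tr=0$ and $\|r\|\le\tau$,

$$\|W^T\tilde r\|\le\|W^T(\tilde r-r)\|+\|(W-V_k)^Tr\|\le C^n\|d\|.$$

Strong convexity now gives $\|s'-\tilde s\|\le C^n\|d\|$. As $s'-\tilde s$ lies in the range of $W$, we also have $\|P(s'-\tilde s)\|\le C^n\xi\|d\|$. Combining these two bounds with (2.9) and (2.6) proves the lemma. □

We now iterate this comparison. Bounding the width of a trapping region by following two trajectories is an idea of Jin et al. [9].

**Lemma 3** *There is $\gamma_2=C^{-n}\le\gamma_1$ with the following property. Let $x_0,\dots,x_J$ and $x_0',\dots,x_J'$, $J\ge0$, be generated by accepted short steps, with the same weights and Krylov dimensions in both sequences. Put $d_l=x_l'-x_l$, and suppose that, for some $\zeta>0$,*

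$$\|g_0\|,\|g_0'\|,\|d_0\|\le\gamma_2,\qquad\|d_0\|\le2\|P_0d_0\|,\qquad\|g_J\|,\|g_J'\|\le\zeta^2.$$

*Then $\|d_0\|\le C\zeta$.*

*Proof.* We may assume that $\zeta<1$. Put $b_l=\max(\|g_l\|,\|g_l'\|)$. By (2.4), $b_l\le\gamma_2^{1+l\nu/2}$ and $\|d_l\|\le C\gamma_2$. The relation

$$H_ld_l=g_l'-g_l+O(\|d_l\|^2) \tag{2.10}$$

and A2 then give $\|d_l\|\le Cb_l$.

Let $l_*\le J$ be the first index with $b_l\le\zeta$, and consider $l<l_*$. Summing (2.7) from $l$ to $J-1$ shows that

$$\|P_lg_l\|,\ \|P_l'g_l'\|\le\zeta^2+Cb_l^2\le Cb_l^2.$$

Applying $P_l$ to (2.10) and using (2.5), we obtain $\|P_ld_l\|\le Cb_l^2$.

Put $M=2K$. For any prescribed constant $C_1$, we can choose $\gamma_2=C^{-n}$ so that

$$C_1M^{2l+3}b_l^{1-\nu}\le2^{-l-2}\quad\text{for all }l. \tag{2.11}$$

We take $C_1$ large, and prove by induction that $\|d_l\|\le M^{l+1}\|P_ld_l\|$ for $l\le l_*$. This holds for $l=0$.

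If it holds for some $l<l_*$, then $\|d_l\|\le CM^{l+1}b_l^2$. By (2.11), $\|g_l\|\ge b_l-L\|d_l\|\ge b_l/2$, so the tolerance at $x_l$ is at least $cb_l^{1+\nu}$. Lemma 2 therefore applies with $\xi\le CM^{l+1}b_l^{1-\nu}$. It gives $\|d_{l+1}\|\le K\|d_l\|$ and, with (2.5) and (2.11),

$$\|P_{l+1}d_{l+1}\|\ge\|P_ld_l\|-K(\xi+Cb_l)\|d_l\|\ge(1-2^{-l-2})\|P_ld_l\|.$$

These two inequalities complete the induction. Multiplying the second over $l<l_*$ gives

$$\|d_0\|\le2\|P_0d_0\|\le4\|d_{l_*}\|\le Cb_{l_*}\le C\zeta.\qquad\square$$

The next two lemmas concern arbitrary steps, for which very crude bounds will suffice. Let $\Phi_{k,\sigma}(y)$ be $y$ plus the $k$-th Krylov minimizer at $y$ with weight $\sigma$, and put

$$w=\min(\|g\|,1/\Delta)\le\tfrac12.$$

**Lemma 4** *Suppose that $k$ is selected at $x$ for some weight in $[\sigma_{\min},\sigma_{\max}]$. Then, for every $\sigma$ in this interval, $T_k+\mu_kI\succeq w^AI$. Moreover, $\Phi_{k,\sigma}$ is defined and $C^2$ on the ball of radius $w^A$ about $x$, and its first two derivatives are bounded there by $w^{-A}$.*

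*Proof.* For a weight that selects $k$, and for $1\le i<k$, (2.1) and the monotonicity of the norms give

$$\tau<\beta_i\|s_i\|\le\beta_i\|s_k\|.$$

So $\beta_i\ge w^C$ by (1.2) and (2.3). The $\beta_i$ do not depend on the weight. For every $\sigma$, (2.3) gives $w^C\le\mu_k\le w^{-C}$, and (2.1) then gives $\det(T_k+\mu_kI)\ge w^{Cn}$. All eigenvalues of this matrix lie in $(0,w^{-C}]$, which proves the first claim.

Let $Z(y)$ be the matrix $(g,Hg,\dots,H^{k-1}g)$ evaluated at $y$, and define

$$G(y,\mu)=Z^T(\nabla^2f(y)+\mu I)Z,\qquad s(y,\mu)=-ZG^{-1}Z^T\nabla f(y). \tag{2.12}$$

We have $Z(x)=V_kU$, where $U$ is triangular with diagonal entries $\|g\|\beta_1\cdots\beta_{i-1}$ and $\|U\|\le w^{-A}$. Hence $\|U^{-1}\|\le w^{-A}$ and $G(x,\mu_k)\succeq w^AI$.

By A1, the functions $Z$, $G$ and their first two derivatives are bounded by $w^{-A}$ within unit distance of $(x,\mu_k)$. Within a distance $w^A$, it follows that $G\succeq w^AI$, and that $s(y,\mu)$ and its first two derivatives are bounded by $w^{-A}$.

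The function $\mu^2-\sigma^2\|s(y,\mu)\|^2$ obeys bounds of the same form and vanishes at $(x,\mu_k)$. Its $\mu$-derivative is at least $2\mu\ge w^C$, because $\|s(y,\mu)\|$ decreases with $\mu$. By the implicit function theorem, it has a $C^2$ root $\mu(y)>0$ on a ball of radius $w^A$ about $x$, with first two derivatives bounded by $w^{-A}$. Since $G\succ0$ at this root, $\Phi_{k,\sigma}(y)=y+s(y,\mu(y))$. □

The following lemma is the only place where the distribution of the $\omega_j$ is used. It is a quantitative counterpart of the observation in [13] that a generic step size makes the Jacobian of gradient descent nonsingular.

**Lemma 5** *Fix $x$, $\bar\sigma\in[\sigma_{\min},\sigma_{\max}/2]$ and $\delta\in(0,1)$. Let $\sigma=\omega\bar\sigma$, with $\omega$ uniform on $[1,2]$, and let $k$ be the selected index. With probability at least $1-\delta$, the least singular value of $D\Phi_{k,\sigma}(x)$ is at least $(\delta w)^A$.*

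*Proof.* Fix one of the at most $n$ indices $k$ that can be selected. With (2.12) evaluated at $y=x$, write $s=s(x,\mu)$, $\dot s=\partial_\mu s$ and $B=\partial_ys$. Logarithmic differentiation of $\mu(y)=\sigma\|s(y,\mu(y))\|$ eliminates $\sigma$, and shows that $D\Phi_{k,\sigma}(x)=\mathcal J(\mu_k)$, where

$$\mathcal J(\mu)=I+B+\frac{\mu\,\dot s\,s^TB}{h(\mu)},\qquad h(\mu)=s^Ts-\mu s^T\dot s=\sum_{i=1}^k\frac{a_i^2(t_i+2\mu)}{(t_i+\mu)^3}.$$

Here the $t_i$ are the eigenvalues of $T_k$, and the $a_i$ are the coordinates of $\|g\|e_1$ in its eigenbasis.

As $\mu\to\infty$, $s$ and $B$ are of order at most $\mu^{-1}$, $\dot s$ is of order $\mu^{-2}$, and $h\sim2\|g\|^2\mu^{-2}$. Thus $\mathcal J(\mu)\to I$.

Let $\pi(\mu)=\det(T_k+\mu I)$. Since $G(x,\mu)=U^T(T_k+\mu I)U$, the quantities $\pi s$, $\pi^2\dot s$, $\pi^2B$ and $\pi^3h$ are polynomials in $\mu$. Consequently $\chi=\pi^5h/(2\|g\|^2)$ is a monic polynomial of degree $5k-2$, and $\chi\mathcal J$ has polynomial entries. It follows that $\chi^n\det\mathcal J$ is a *monic* polynomial of degree at most $5n^2$.

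We also have $|\chi(\mu_k)|\le(L+\mu_k)^{5k-2}\le w^{-A}$. So if $\mu_k$ is at distance at least $\xi\in(0,1)$ from every complex root of $\chi^n\det\mathcal J$, then

$$|\det\mathcal J(\mu_k)|\ge\xi^{5n^2}w^A. \tag{2.13}$$

The weight and the multiplier are related by $\sigma=\mu/\|s(x,\mu)\|$. By Lemma 4, throughout the relevant range,

$$0<\frac{d\log\sigma}{d\mu}\le\frac1\mu+\|(T_k+\mu I)^{-1}\|\le w^{-A}.$$

The values of $\omega$ that put $\mu_k$ within $\xi$ of a root, for any of the possible $k$, therefore have measure at most $20n^3\xi w^{-A}$. Choose $\xi$ to make this equal to $\delta$. The result follows from (2.13) and the bound $\|\mathcal J(\mu_k)\|\le w^{-A}$ of Lemma 4. □

We return to the algorithm. Given $\delta\in(0,1)$, put $w_i=\min(\|g_i\|,1/\Delta)$ and

$$E_j=\log\frac3{\delta R}+\sum_{i<j}\log\frac{2^{i+2}}{\delta w_i}. \tag{2.14}$$

This quantity measures how strongly the first $j$ iterations can have compressed $\mathcal B$. Note that $E_j>j+1$. Our last lemma shows that $E_j$ limits how closely the method can then approach a saddle point.

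**Lemma 6** *With probability at least $1-\delta$, the following holds for all $J\ge j\ge0$. Suppose that $g_0,\dots,g_{j-1}\ne0$, that $\|g_j\|\le\gamma_2$, that $H_j$ has a negative eigenvalue, and that all accepted steps between $x_j$ and $x_J$ are short. Then $\|g_J\|\ge e^{-AE_j}$.*

*Proof.* Apply Lemma 5 at iteration $i$, conditionally on the past, with $2^{-i-2}\delta$ in place of $\delta$. With probability at least $1-\delta/2$, its conclusion holds at every iteration. Now fix the whole sequence $(\omega_i)$, and call $x_0$ *regular* if all these conclusions hold. By Fubini's theorem, it suffices to show that the regular points that violate the lemma occupy at most a fraction $\delta/2$ of $\mathcal B$.

Give an iteration the *code* $0$ if its step is rejected, and the code $k$ if a step of dimension $k$ is accepted. The codes determine the weights. The first $j$ codes therefore determine a composition $\Psi$ of maps $\Phi_{k,\sigma}$ with $x_j=\Psi(x_0)$.

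Fix an integer $E\ge E_0$, and consider a regular $x_0$ with $\lceil E_j\rceil=E$. By Lemmas 4 and 5, at each $x_i$, $i<j$, the number $\Lambda_i=(2^{i+2}/(\delta w_i))^A$ bounds the inverse Jacobian of the $i$-th map. It also bounds the first two derivatives of that map within distance $1/\Lambda_i$ of $x_i$. The chain rule gives corresponding bounds $(\prod_{i<j}\Lambda_i)^3$ for $\Psi$. So there is $\Lambda=e^{AE}$ such that $\Psi$ is $C^2$ on the ball of radius $1/\Lambda$ about $x_0$, with

$$\|D\Psi\|,\ \|D^2\Psi\|\le\Lambda\ \text{ on that ball},\qquad\|D\Psi(x_0)^{-1}\|\le\Lambda. \tag{2.15}$$

We now fix this $A$, taking it large enough for the estimates below, and put $\zeta=\Lambda^{-9}$.

Consider those $x_0$ as above for which the hypotheses of the lemma hold and $\|g_J\|\le\zeta^2$, with $J$ taken minimal. Divide them into classes according to $j$, the first $j$ codes, and the next $J-j$ codes. There are at most $E\le\Lambda$ choices of $j$, and at most $(n+1)^E\le\Lambda$ choices of the first string of codes. By (2.4), $J-j\le C\log(AE)$, so there are at most $(n+2)^{C\log(AE)}\le\Lambda$ choices of the second. Hence there are at most $\Lambda^3$ classes.

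Let $Y$ be one class. Cover $\mathcal B$ by a grid of cubes of diameter $\ell=\Lambda^{-3}\le R$, and consider a cube that contains a point $\bar x\in Y$. The projector $\bar P$ at $\Psi(\bar x)$ is nonzero, so there is a unit vector $u$ such that $D\Psi(\bar x)u$ lies in its range. By (2.15), this vector has norm at least $1/\Lambda$.

Suppose that $x$ and $x+tu$ both lie in $Y$ and in the cube, and put $d=\Psi(x+tu)-\Psi(x)$. By (2.15),

$$\|d-tD\Psi(\bar x)u\|\le\Lambda^{-2}|t|.$$

By (2.5), the projector $P$ at $\Psi(x)$ satisfies $\|P-\bar P\|\le C\Lambda^{-2}$. Hence

$$|t|/(2\Lambda)\le\|d\|\le2\|Pd\|,\qquad\|d\|\le\Lambda^{-2}\le\gamma_2.$$

Lemma 3, applied to the accepted steps from iteration $j$ onwards, gives $|t|\le C\Lambda\zeta$.

Integrating along lines parallel to $u$, we find that $Y$ meets the cube in a set of volume at most $C\Lambda\zeta\ell^{n-1}$. This is at most a fraction $Cn^{n/2}\Lambda^4\zeta$ of the cube. The cubes that meet $\mathcal B$ lie in a ball of radius $2R$. So $Y$ occupies at most a fraction $C2^nn^{n/2}\Lambda^4\zeta\le\Lambda^5\zeta$ of $\mathcal B$.

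All classes together occupy at most a fraction $\Lambda^8\zeta=e^{-AE}$, and $\sum_{E\ge E_0}e^{-AE}\le\delta/2$. For the remaining regular points, $\|g_J\|>e^{-18A\lceil E_j\rceil}\ge e^{-36AE_j}$. □

Our main theorem follows by applying this bound at each saddle point in turn.

**Theorem 1** *Suppose that (1.2), A1 and A2 hold, and let $S$ be the smaller of $\Delta$ and the number of saddle points of $f$. Then the iterates converge almost surely to a local minimizer. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$ we have*

$$\|g_j\|\le\varepsilon\quad\text{and}\quad H_j\succeq\alpha I$$

*for every $\varepsilon\in(0,1)$ and every*

$$j\ge C\Big(\Delta+S^2\log n+S\log\log\frac3{\delta R}+\log\log\frac3\varepsilon\Big).$$

*The constant $C$ depends only on $L,\alpha,\gamma,\eta,\theta,\nu$ and $\sigma_{\min}$.*

*Proof.* Let $N_*\le\infty$ be the first index $j$ with $\|g_j\|\le\gamma_1$ and $H_j\succ0$. At such a point $\|s\|\le\|g_j\|/\alpha$, so the step is short and the next iterate is of the same kind. By (2.4), the iterates then converge to a local minimizer, and reach accuracy $\varepsilon$ within $C\log\log(3/\varepsilon)$ further iterations. It remains to bound an arbitrary integer $N\le N_*$, on the event of Lemma 6.

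At most $C\Delta$ iterations have $\|g_j\|>\gamma_1$, since their steps are long. The others fall into *visits*. A visit begins at an iterate with $\|g_j\|\le\gamma_1$ that is either $x_0$ or the result of an accepted long step. It ends with the next iteration at which a long step is accepted. During a visit that begins before $N_*$, every Hessian has a negative eigenvalue.

We first count these visits. Let $x$ be the first point of one. The map $y\mapsto y-H^{-1}\nabla f(y)$ is a contraction of the ball of radius $2\|g\|/\alpha$ about $x$. Its fixed point is a saddle point $z$ with $|f(x)-f(z)|\le2L\gamma_1^2/\alpha^2$. The step that ends the visit has $\mu>\alpha/2$, and so reduces $f$ by at least $c_0=\eta\alpha^3/(48\sigma_{\max}^2)$. As $c_0$ does not depend on $\gamma_1$, we may assume that $4L\gamma_1^2/\alpha^2<c_0$. Different visits then correspond to different saddle points. There are also at most $1+\Delta/c_0$ visits, and hence at most $CS$.

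Now consider only iterations before $N$. Let $\Gamma_j$ be the sum of $\log(1/\|g_i\|)$ over those $i<j$ with $\|g_i\|\le\gamma_1$. By (2.14),

$$E_j\le\Gamma_j+D\quad(j\le N),\qquad\text{where }D=C(N+1)^2\Delta\log\frac3{\delta R}.$$

Let $X$ be the value of $\Gamma_j+D$ at the start of a visit. During the visit, each accepted short step multiplies $\log(1/\|g_i\|)$ by at least $1+\nu/2$, and each value is repeated at most $C$ times. The iterations with $\|g_i\|>\gamma_2$ thus add at most $Cn$ to $\Gamma$.

Apply Lemma 6 at the first index of the visit with $\|g_i\|\le\gamma_2$, if there is one. In either case, $\log(1/\|g_i\|)\le AX$ throughout the visit. By geometric growth, the visit lasts at most $C\log(AX)$ iterations and adds at most $CAX$ to $\Gamma$.

After enlarging $A$, we conclude that $X\le A^{i-1}D$ at the start of the $i$-th visit. That visit therefore lasts at most $C(i\log n+\log D)$ iterations, and

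$$N\le C(\Delta+S^2\log n+S\log D).$$

Finally, $S\log\Delta\le S^2+\Delta$, and the term $CS\log(N+1)$ is at most $(N+1)/2$ plus a constant multiple of $S^2$. This gives the stated bound. Almost sure convergence follows because $\delta$ is arbitrary. □

The quadratic term cannot be removed. Our example is modelled on the chain of saddle points that Du et al. [7] built for gradient descent, arranged here so that A1 and A2 hold on the whole space.

**Theorem 2** *Fix the parameters of the algorithm, subject to (1.2). There are positive $L,\alpha,\gamma,R$ and $C$, independent of $n$, with the following property. For every $n\ge2$, there are a function $f$ and a ball $\mathcal B$ of radius $R$ that satisfy A1 and A2 with $\Delta\le Cn$, such that for every $x_0\in\mathcal B$ and every sequence $(\omega_j)$ in $[1,2]$, no iterate with*

$$j\le n^2/7-Cn$$

*satisfies both $\|g_j\|\le\gamma$ and $H_j\succeq0$.*

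*Proof.* Choose even $C^\infty$ functions $h_1,h_2,h_3$ with the following properties for $t\ge0$.

- $h_1(t)=-t^2/2$ on $[0,\frac14]$, $h_1'<0$ on $(0,1)$, and $h_1(t)=h_1(1)+(t-1)^2/2$ for $t\ge\frac78$.
- $h_2(0)=0$ and $h_2'(t)=2t\psi(t)$, where $\psi=1$ on $[0,\frac18]$, $\psi'<0$ on $(\frac18,\frac14)$, and $\psi=0$ thereafter.
- $h_3$ is nonincreasing, equals $1$ on $[0,\frac12]$, and vanishes for $t\ge\frac34$.

Both $h_1$ and $h_1+h_2$ have finitely many critical points, all nondegenerate. With $u_0=1$ and $u_{n+1}=0$, define

$$F(u)=\sum_{i=1}^n\big[h_1(u_i)+h_3(u_{i-1})h_2(u_i)\big].$$

Each term involves two adjacent variables, so the derivatives of orders two to four are bounded independently of $n$. Also $F\ge nh_1(1)$.

If $u_i\in[\frac12,\frac34]$, then $\partial_iF=h_1'(u_i)+h_3'(u_i)h_2(u_{i+1})\le h_1'(u_i)$, which is negative and bounded away from zero. So where $\nabla F$ is small, no $|u_i|$ lies in this interval, and $F$ is locally a separable sum of copies of $h_1$ and $h_1+h_2$. This proves A2, with constants independent of $n$.

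We take $f$ to be a small fixed multiple of $F$. This is equivalent to running the algorithm on $F$ with a larger $\sigma_{\min}$, and with a tolerance that satisfies (1.2) for a smaller $\theta$. We may therefore work with $F$ and assume that $\sigma_{\min}\ge2$ is large. Then every step is accepted. By (2.3), every step considered below has length at most $1/100$.

Let $z_i=e_1+\dots+e_i$, $1\le i<n$, and write a point as $u=z_i+ae_{i+1}+y$ with $y\perp e_{i+1}$. Within distance $\frac18$ of $z_i$,

$$F(u)=F(z_i)+\tfrac12\|y\|^2-\tfrac12a^2. \tag{2.16}$$

Fix a small constant $\kappa$. Say that an iterate is *in position $(i,t)$* if

$$\kappa^2/10\le\|y\|\le\kappa\quad\text{and}\quad\|(u_{i+1},\dots,u_n)\|\le t.$$

We identify points that differ only in the signs of their coordinates, as we may by symmetry. We follow an iterate in position $(i,t)$, where $i\le n-2$ and $t$ is at most a sufficiently small constant $t_*$. If the iterates never leave the region (2.16), they never satisfy $H_j\succeq0$ again. So we may assume that each of the following three phases ends.

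*Approach.* As long as $|a|\le\|y\|^2$, we have

$$T_1=1-2a^2/\|g\|^2=1+O(\|y\|^2),\qquad\beta_1=2|a|\|y\|/\|g\|^2,$$

and $\mu_1(T_1+\mu_1)=\sigma\|g\|$. The first residual is at most $3|a|\le3\|y\|^2$. Since $\nu<1$, this is below $\tau$ if $\kappa$ is small. The step is thus $-g/(T_1+\mu_1)$, which gives $y_+=\sigma\|y\|(1+O(\kappa))\,y$. Therefore

$$\|y\|^2\le\|y_+\|\le\|y\|/6,\qquad|a_+|\le3|a|.$$

Suppose that $|a|>\|y\|^2$ first holds after $l$ steps. Then $(\kappa^2/10)^{2^{l+1}}<3^lt$, and so

$$l\ge\log_2\log(1/t)-C. \tag{2.17}$$

At this point $|a|\le3^lt$. From the preceding iterate we also have $|a|\le3\kappa^236^{1-l}\le27^{-l}$. Hence $|a|\le t^{3/4}$ and $\|g\|\le2t^{3/8}$.

*Escape.* Further short steps reduce $\|g\|=\|u-z_i\|$. At the first long step, projecting $(H+\mu I)s+g=r$ orthogonally to $e_{i+1}$ gives $y_+=(\mu y+r_\perp)/(1+\mu)$. So $\|y_+\|\le2t^{3/8}$. Since $c\le\|s\|\le1/100$, we also have $c\le|a_+|\le\frac18$, and we may take $a_+>0$.

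In the region (2.16), every Krylov space lies in the span of $y$ and $e_{i+1}$. Thus $y$ has so far only been multiplied by scalars. Its part $(u_{i+2},\dots,u_n)$ now has norm at most

$$t\cdot\frac{2t^{3/8}}{\kappa^2/10}=Ct^{11/8}.$$

*Transit.* On the line $y=0$ we have $\nabla F=h_1'(a)e_{i+1}$, so $e_{i+1}$ is an eigenvector of the Hessian there. For $c\le a\le1-\kappa/2$ and small $y$, it follows that $\|g\|\ge c$ and $\beta_1=O(\|y\|)$. The selected index is then $k=1$, and the step is $-\lambda g$ with $c\le\lambda\le C$.

Such a step increases $a$ by at least $c$, and multiplies $\|y\|$ by at most $C$. It also multiplies $\|(u_{i+2},\dots,u_n)\|$ by at most $C$, because the corresponding partial derivatives vanish when these coordinates do. For small $t_*$, the vector $y$ therefore stays small, and $a$ exceeds $1-\kappa/2$ after at most $C$ steps.

The last of these steps starts within $\frac18$ of $z_{i+1}$. There $T_1=1+O(\|y\|)$ and $T_1\le1$, so that

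$$1-a_+=(1-a)\frac{\mu}{1+\mu}+O(\|y\|),\qquad\mu(1+\mu)\ge\sigma(1-a)\ge\kappa.$$

Hence $\kappa^2/8-O(\|y\|)\le1-a_+<\kappa/2$. Since $Ct^{11/8}\le t^{5/4}$ for small $t_*$, the new iterate is in position $(i+1,t^{5/4})$.

Now let $\mathcal B$ have centre $(1-\kappa/2)e_1$ and radius $R=t_*$. Every $x_0\in\mathcal B$ is in position $(1,t_*)$, and $\Delta\le Cn$. By induction and (2.17), the approach to $z_i$ takes at least $(i-1)\log_2\frac54-C$ iterations. The sum over $i\le n-2$ is at least $n^2/7-Cn$.

All these iterates lie close to the segments joining $z_1,\dots,z_{n-1}$. After reducing $\gamma$ if necessary, those with $\|g\|\le\gamma$ lie in one of the regions (2.16), where the Hessian is indefinite. □

## 3 Comments and conclusions

If (1.1) is solved exactly, then $H+\mu I\succeq0$. Every step from near a saddle point is then long, and $O(\Delta)$ iterations reach the region of superlinear convergence. Under (1.2), A1 and A2, Theorems 1 and 2 show that restricting the steps to the natural Krylov spaces raises this worst-case count to $\Delta^2$, up to a factor $\log n$. The defect noted in [3] is therefore real, and can affect a whole ball of starting points. Its cost is nevertheless only polynomial, in contrast with the exponential delay known for gradient descent [7]. When $f$ has a bounded number of saddle points, Theorem 1 adds only $O(\log n)$ iterations, for fixed $\delta$ and $R$.

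Some randomness or genericity in the weights is necessary. Suppose that $\sigma_0$ is prescribed and that the closure of $\mathcal B$ excludes the origin. If $f(x)=\frac12\lambda\|x\|^2-\frac13\sigma_0\|x\|^3$ near $\mathcal B$, with $\lambda$ large, then the first step from every $x_0\in\mathcal B$ is $-x_0$. We are free to place a saddle point with a low function value at the origin. We do not know whether a single random factor, used at all iterations, is enough for a polynomial bound.

The restriction $\nu<1$ is used in (2.11). A similar restriction arises in the analysis of truncated conjugate gradients near non-isolated minimizers by Rebjock and Boumal [15]. Our proof does not cover the stopping rule $\|\nabla Q(s)\|\le\theta\|s\|^2$, nor degenerate saddle points. It does cover $\tau(t)=\min(t^{3/2},\varepsilon/2)$ for a fixed $\varepsilon\in(0,1)$, with constants that then depend on $\varepsilon$. This choice gives $\|\nabla f(x+s)\|\le\varepsilon/2+O(\|s\|^2)$, and so keeps the usual $O(\varepsilon^{-3/2})$ bound for reaching $\|g\|\le\varepsilon$ even when A2 fails.

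Our bounds count outer iterations, each of which needs at most $n$ Hessian-vector products. They assume exact arithmetic, and the components in Theorem 2 soon become too small for any fixed precision. Methods that inject random vectors [2, 6, 16] have better bounds, which rest on the behaviour of randomly started Krylov processes [10]. Theorem 2 shows that, for the method studied here, this advantage does not come merely from a gap in the analysis.

Finally, both theorems carry over to regularization in the norm $\|s\|_M=(s^TMs)^{1/2}$, for a fixed $M\succ0$, with the spaces $\mathcal K_k(M^{-1}H,M^{-1}g)$. It suffices to state the assumptions, the stopping rule and the starting distribution in the variables $M^{1/2}x$.
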